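# Exact simulation of Gaussian measurements by the two-measurement SPSA scheme under almost arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function of oscillation at most $\sigma$ is measured at two points per iteration, in random order. The additive noise may depend on the past and on the two points, but not on their order. A known fraction $\kappa$ of the noise differences is at most $\sigma$ in modulus, and the others are unrestricted. We prove that $n$ such iterations simulate $c\kappa^2n$ exactly Gaussian measurements of variance $\sigma^2$, with an exponentially small probability of running out of iterations. So for every class of such functions and every bounded error criterion, the minimax risk is the Gaussian one, up to a factor depending only on $\kappa$ in the number of measurements and an exponentially small term. The order $\kappa^2$ is optimal. If the measured loss is itself random with exponential tails and $1/2<\kappa<1$, an approximate simulation exists with variance of order $\sigma^2\log^2n$, and this order is optimal too.

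**Key–Words:** Stochastic optimization, SPSA, Arbitrary noise, Heavy tails, Exact simulation, Minimax rate

## 1 Introduction

The sharpest bounds for minimizing a function from noisy values are usually proved for independent centred noise with light tails. Actual noise can be biased, can drift, and can contain outliers of any size.

Simultaneous perturbation stochastic approximation (SPSA) [1, 2, 3] handles bias and drift by randomization. It remains consistent under noise that is almost arbitrary, provided that the noise is suitably bounded and independent of the trial perturbation [4]. This theory has been built one algorithm and one function class at a time.

We ask how much accuracy such noise costs, and answer for all algorithms and all classes of bounded functions at once. If the function is deterministic and a fixed fraction of the noise differences is bounded, the cost is a constant factor in the number of measurements. If the loss is also random, a logarithmic factor can be unavoidable.

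### 1.1 Previous Work

Granichin and Vakhitov [5] study two-measurement SPSA when the noise differences have only a moment of order $\rho\in(1,2]$. They aim to determine how far the method can be applied. We take their observation model and their idea of restricting only these differences.

Akhavan et al. [6] obtain rates for smooth functions under arbitrary noise with bounded second moment. Bounded arbitrary shifts are treated for linear bandits in [7]. Kornilov et al. [8] give particular convex optimization methods for symmetric noise with a power bound on its density. Independent noise with a small fraction of inliers is studied for gradient oracles in [9] and for linear regression in [10], where the square of this fraction governs the rate. The recent sharp results [11, 12] concern centred noise, and [11] lists symmetric heavy tails among its further questions. Reductions between location models with *known* noise laws are constructed in [13].

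Several ingredients are borrowed. Bounded scores come from robust stochastic approximation [14], and exact simulation from coins of unknown bias comes from Bernoulli factories [15, 16]. The Poisson device of Section 3 is described in [17]. We also use randomized stopping [18], steps that shrink near a boundary [19], analyticity of characteristic functions under unknown noise [20], and moment matching [21]. The new element is a bounded martingale recursion that produces a coin of exactly prescribed bias from unknown, adaptive, unbounded noise.

The next two sections give the model and the algorithm. The theorems and their proofs follow.

## 2 The Problem Statement and Main Assumptions

Let $f(x)=\mathrm E\,F(x,w)$ be defined on a set $\mathbb X$. Iteration $t$ has three steps.

1. The algorithm chooses a pair of points $(x_t,x_t')$.
2. The noise values $v_t^+,v_t^-$ are fixed. They may depend on $F$, on the pair, and on everything that happened earlier.
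3. A fair sign $\varepsilon_t$ and two copies $w_t^\pm$ of $w$ are drawn, independently of each other and of the past. Put $(x_t^+,x_t^-)=(x_t,x_t')$ if $\varepsilon_t=1$, and reverse the pair otherwise. The algorithm sees $\varepsilon_t$ and
$$y_t^\pm=F(x_t^\pm,w_t^\pm)+v_t^\pm .$$

In SPSA the pair is $\hat\theta_{t-1}\pm\beta_t\Delta_t$, so only the sign of the perturbation has to be hidden from the noise. Auxiliary random numbers of the algorithm are independent of all that precedes them.

Let $\mathcal G_t$ be the $\sigma$-algebra of events preceding step 3. Put $u_t=v_t^+-v_t^-$. Our algorithms use only
$$S_t=\varepsilon_t(y_t^+-y_t^-)=D_t+\varepsilon_tu_t. \tag{1}$$
Given $\mathcal G_t$, the variable $D_t$ is independent of $\varepsilon_t$. It is distributed as $D=F(x,w)-F(x',w')$, where $(x,x')$ is the current pair and $w,w'$ are independent. We write $\delta=\mathrm ED=f(x)-f(x')$.

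Fix known $\sigma>0$ and $\kappa\in(0,1]$. Accuracy will be guaranteed on the event
$$\Omega_n=\{\,|u_t|\le\sigma\text{ for at least }\kappa n\text{ indices }t\le n\,\}.$$
This covers the moment condition of [5]. Indeed, if $\mathrm E|u_t|^\rho\le\sigma_0^\rho$ for some $\rho>0$ and $\kappa<1$, Markov's inequality gives $\mathrm P(\Omega_n^c)\le(\sigma_0/\sigma)^\rho/(1-\kappa)$.

We use one of two assumptions, for all pairs that may be requested.

**A.1** $F(x,w)=f(x)$ and $|f(x)-f(x')|\le\sigma$.

**A.2** $\mathrm E\exp(|D|/\sigma)\le e$.

Assumption A.2 holds whenever $|D|\le\sigma$. No convexity or smoothness is needed.

A *Gaussian algorithm of level $s$* adaptively requests pairs, receives $f(x)-f(x')$ plus fresh $N(0,s^2)$ noise, and finally returns an estimate. Taking $x'=x_0$ throughout gives an ordinary one-point algorithm applied to $f-f(x_0)$. The letters $c,C$ denote positive constants that may change from line to line.

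## 3 Algorithm

To answer a request $(x,x')$, we repeat iterations at this pair, convert them into coins, and convert the coins into a Gaussian value.

**Coin procedure.** Let $H$ be a real Hilbert space with a unit vector $\mathbf 1$. Write the state as $\psi=a\mathbf 1+g$ with $g\perp\mathbf 1$. Start from $\psi=g_0$, where $g_0\perp\mathbf 1$ and $\|g_0\|=1/2$.

(i) While $\|g\|>1/4$, make an iteration and set
$$\psi\leftarrow\psi+\eta\,(1-\|\psi\|^2)\,U(g,S_t). \tag{2}$$

(ii) Toss a fair coin. On heads, return $Z=\pm1$ with $\mathrm P(Z=1)=(1+a)/2$. On tails, set $\psi\leftarrow2g$ and go to (i).

One passage through (i) and (ii) is a *stage*. We take $\eta=\gamma/5000$ and choose the remaining objects by one of two rules.

**Rule I (for A.1).** Let $H$ be the Hardy space of real power series $\sum_j a_jz^j$ with squared norm $\sum_ja_j^2$, and let $\mathbf 1$ be the constant function. Put $\gamma=\kappa/5$, $g_0(z)=z/2$ and
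$$U(g,S)(z)=5\tanh\Big(\frac S{100\sigma}-\frac z5\Big)\frac{g(z)}{z\,\|g\|^2}.$$
Here the state is a function of the unknown number $z_*=\delta/(20\sigma)$. The recursion keeps $\psi(z_*)$ a martingale while it flattens $\psi$ towards a constant, which the algorithm can read.

**Rule II (for A.2 and $\kappa>1/2$).** Put $\gamma=\kappa-1/2$, $r=\gamma/14$ and $k=\lceil\log_2n\rceil$. For $j=1,\dots,2k$ let
$$\varphi_j=\frac{(2j-1)\pi}{2k},\qquad \lambda_j=\frac{(-1)^{j+1}}{4k\sin^2(\varphi_j/2)},\qquad \omega_j=\frac r\sigma\sin\varphi_j. \tag{3}$$
M. Riesz's interpolation formula [22, Ch. X] states that $\sum_j|\lambda_j|=k$ and that $T'(0)=\sum_j\lambda_jT(\varphi_j)$ for every trigonometric polynomial $T$ of degree at most $k$.

For each coin, draw $j$ with probability $|\lambda_j|/k$. Take $H=\mathbb R^2$, write $\psi=(a,g)$, start from $(0,1/2)$, and use
$$U(g,S)=(\sin\omega_jS,\,-\cos\omega_jS)/g .$$
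Multiply the returned value by $\operatorname{sign}\lambda_j$.

**Gaussian procedure.** Draw a proposal $G$ with density proportional to $e^{-G^2/2+|G|}$. Generate a Poisson$(2|G|)$ number of coins. Accept $G$ if all of them equal $\operatorname{sign}G$, and otherwise start again.

Under Rule I the answer is $80\sigma$ times the mean of $6400$ accepted values. Under Rule II it is $4k\sigma G/r$ for one accepted value. These answers are passed to the given Gaussian algorithm. If it has not finished after $n$ iterations, we return an arbitrary fixed estimate.

## 4 Accuracy

**Theorem 1.** *Let A.1 hold. There are absolute constants $c,C$ with the following property. Take any Gaussian algorithm of level $\sigma$ with at most $c\kappa^2n$ requests, and let $\hat\theta$ be its output when it is run through Rule I with at most $n$ iterations. For every $f$ and every noise, $\hat\theta$ can be coupled with the output $\hat\theta^G$ of the same algorithm under exactly Gaussian noise so that*
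$$\mathrm P\{\hat\theta\ne\hat\theta^G,\ \Omega_n\}\le Ce^{-c\kappa^2n}.$$

The only source of this error is the interruption after $n$ iterations.

Now let $\mathbb F$ be any class of functions with $f(x_0)=0$ and $|f|\le\sigma$, and let $L(f,\theta)\in[0,1]$ be any error criterion. The normalization at $x_0$ is natural because the noise can absorb a constant. Let $R^G_m(s)$ be the minimax risk from $m$ adaptive observations $f(x)+N(0,s^2)$. Let $R_n$ be the infimum, over algorithms with $n$ iterations, of the supremum of $\mathrm E\{L(f,\hat\theta)1_{\Omega_n}\}$ over $f\in\mathbb F$ and all noises, with $F(x,w)=f(x)$.

**Corollary.** *For $\kappa\le1/2$,*
$$R^G_{2n}\Big(\frac\sigma{4\kappa}\Big)-e^{-\kappa n/12}\ \le\ R_n\ \le\ R^G_{\lfloor c\kappa^2n\rfloor}(\sigma)+Ce^{-c\kappa^2n}. \tag{4}$$
*Moreover $R^G_{2n}(\sigma/(4\kappa))\ge R^G_{8n}(\sigma)$. The order $\kappa^2n$ in Theorem 1 cannot be increased.*

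**Remark 1.** Consider a convex function of oscillation at most $\sigma$ on a convex body in $\mathbb R^q$. Theorem 1 and [11, Theorem 1] give expected error $h\le\sigma$ on $\Omega_n$ after $\widetilde O(\kappa^{-2}q^{2+1/\sqrt2}\sigma^2/h^2)$ iterations. In contrast, for general centred noise whose law depends on the query and has only a moment of order $\rho\in(1,2)$, the power of $1/h$ is $\rho/(\rho-1)$ [11, Theorem 4].

For the $\beta$-smooth strongly convex class of [12], with $\beta>2$, the optimal Gaussian rate is attained by queries in a fixed ball. For fixed $\sigma$ exceeding the oscillation there, we get expected error $O((q^2/(\kappa^2n))^{(\beta-1)/\beta})$ on $\Omega_n$. The second moment assumed in [6] is therefore unnecessary for this rate.

**Remark 2.** The proof of Theorem 1 uses only that $|\delta|\le\sigma$ and that $S_t-\delta$ is conditionally symmetric. One adds $|S_t-\delta|$ to $\mathcal G_t$ and uses it as $|u_t|$. Thus symmetric noise with arbitrary tails is covered, even if its law depends on the query.

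If $F(x,w)=f(x)$ and $|f|\le\sigma$, one measurement per iteration also suffices. Measure $y$ at $x$ when $\varepsilon=1$ and at $x'$ otherwise. Then
$$\varepsilon y=\tfrac12\delta+\varepsilon\big(v+\tfrac12f(x)+\tfrac12f(x')\big),$$
which has the form (1), with the threshold $\sigma$ for $v$ replaced by $2\sigma$.

We turn to random losses.

**Theorem 2.** *Let A.2 hold.*

*1) Let $\kappa>1/2$ and $n\ge2$. Every Gaussian algorithm of level $C\sigma\log n$ with at most $cn$ requests can be run in $n$ iterations, with a coupling such that $\mathrm P\{\hat\theta\ne\hat\theta^G,\ \Omega_n\}\le C/n$. The constants depend only on $\kappa$.*

*2) Let $\rho\in(0,2)$. Suppose that the conditional mean of $|u_t|^\rho$, given everything before step 2, is at most $\sigma^\rho$. For every integer $k\ge1$ and every pair, two iterations on average produce a variable $Y$ satisfying, conditionally on the past,*
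$$|\mathrm EY-\delta|\le C\sigma2^{-k},\qquad \mathrm EY^2\le C\sigma^2k^{2-\rho}.$$
*The constant depends only on $\rho$.*

**Theorem 3.** *Let $\rho\in[0,2)$, $\kappa<1$ and $\mathbb X=\{x_0,x_1\}$, and let $h/\sigma>0$ be sufficiently small. There are independent identically distributed noise values with $\mathrm P(|u_t|\le\sigma)\ge\kappa$, and with $\mathrm E|u_t|^\rho\le\sigma^\rho$ if $\rho>0$, and two losses satisfying A.2 with $f(x_1)-f(x_0)=\pm h$, for which the following holds.*

*1) Every algorithm with*
$$n\le c\,(\sigma/h)^2\Lambda^{2-\rho},\qquad\Lambda=\log(\sigma/h),$$
*selects the worse point with probability at least $1/4$ for one of the two losses. Here $c$ depends only on $\kappa$ and $\rho$.*

*2) The same statement holds with losses satisfying $|D|\le\sigma$, if $\Lambda=\log(\sigma/h)/\log\log(\sigma/h)$.*

**Remark 3.** Under Gaussian noise of level $s$, this comparison takes order $s^2/h^2$ requests. Apply Theorem 3 with $\rho=0$, a fraction slightly larger than $\kappa$, and $h$ a small multiple of $\sigma\log n/\sqrt n$. It follows that, for $\kappa<1$, the level $\sigma\log n$ in Theorem 2 has the optimal order.

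For $0<\rho<2$, average the variables $Y$ of Theorem 2 with $k$ of order $\log(\sigma/h)$. By Chebyshev's inequality this matches part 1 of Theorem 3. So under A.2 a comparison costs exactly a factor of order $\log^{2-\rho}(\sigma/h)$ more than under Gaussian noise.

## 5 Proofs

By scaling, take $\sigma=1$. In Sections 5.1 and 5.2 we do not interrupt the simulation. Instead we continue it with $v_t^\pm=0$ for $t>n$. This changes neither the first $n$ iterations nor $\Omega_n$.

### 5.1 Coins and Gaussian values

Fix $c_+\in(0,1]$ and $c_-\ge0$ with $\gamma=\kappa c_+-(1-\kappa)c_->0$. Put $c(u)=c_+$ for $|u|\le1$ and $c(u)=-c_-$ otherwise.

**Lemma 1.** *Suppose that for each call of the coin procedure there is a bounded linear functional $\ell$, fixed during the call, with $\ell(\mathbf 1)=1$ and*
$$\|U\|\le20,\qquad \mathrm E\{\ell(U)\mid\mathcal G_t\}=0,\qquad \mathrm E\{\langle\psi,U\rangle\mid\mathcal G_t\}\le-c(u_t) \tag{5}$$
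*whenever $\|\psi\|<1$ and $\|g\|>1/4$. Then:*

*1) every call ends almost surely, and the conditional mean of $Z$ at the start of the call is $\ell(g_0)/2$;*

*2) for every $K$, the probability that $\Omega_n$ occurs and iteration $n$ belongs to one of the first $K$ stages is at most $(4/3)^Ke^{-\gamma^2n/5000}$. Stages are counted over all calls.*

*Proof.* Put $d=1-\|\psi\|^2$. Step (2) multiplies $d$ by $1-X_t$, where
$$X_t=2\eta\langle\psi,U\rangle+\eta^2d\,\|U\|^2,\qquad |X_t|\le41\eta<1/2 .$$
Hence $\psi$ stays in the open unit ball. Since $(1-X)^{-1}\le1+X+2X^2$ for $X\le1/2$, conditions (5) give
$$\mathrm E\{(1-X_t)^{-1}\mid\mathcal G_t\}\le\exp\big(-2\eta c(u_t)+5000\eta^2\big).$$
Therefore
$$M_t=\prod_{s\le t}(1-X_s)^{-1}\exp\big(2\eta c(u_s)-5000\eta^2\big)$$
is a nonnegative supermartingale with $M_0=1$. We freeze it if the simulation finishes.

Each stage starts with $d\ge3/4$. Over any initial part of a stage, the product of the factors $(1-X_s)^{-1}$ equals the initial $d$ divided by the current $d$, so it is at least $3/4$. If iteration $t$ belongs to one of the first $K$ stages, then
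$$M_t\ge(3/4)^K\exp\sum_{s\le t}\big(2\eta c(u_s)-5000\eta^2\big). \tag{6}$$
On $\Omega_n$ we have $\sum_{s\le n}c(u_s)\ge\gamma n$, so the sum in (6) at $t=n$ is at least $\gamma^2n/5000$. Markov's inequality proves part 2.

For $s>n$, each summand is at least $\gamma^2/5000$, because $c_+\ge\gamma$. An infinite stage would thus force $M_t\to\infty$, which has probability zero. The number of stages in a call is geometric, so every call ends.

Finally, consider the process that equals $\ell(\psi)/2$ during a call and $Z$ after it. By (5), step (2) preserves its conditional mean. So does step (ii), since
$$\tfrac12a+\tfrac12\cdot\tfrac12\ell(2g)=\tfrac12\ell(\psi).$$
The process is a bounded martingale, and optional stopping proves part 1. ∎

**Lemma 2.** *Under the conditions of Lemma 1, suppose that every coin for a given pair has conditional mean $\mu$, depending only on the pair. Then each accepted value for that pair has conditional law $N(\mu,1)$. Moreover, with absolute constants, the probability that $\Omega_n$ occurs and the first $\lfloor c\gamma^2n\rfloor$ values are not completed within $n$ iterations is at most $Ce^{-c\gamma^2n}$.*

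*Proof.* A coin differs from $\operatorname{sign}G$ with conditional probability $(1-\mu\operatorname{sign}G)/2$. So $G$ is accepted with probability $e^{-|G|+\mu G}$, and the accepted density is proportional to $e^{-G^2/2+\mu G}$. Since $\int e^{-x^2/2+|x|}dx\le2\sqrt{2\pi e}$, each proposal is accepted with conditional probability at least $1/(2\sqrt e)>0.3$.

Let $m=\lfloor c_0\gamma^2n\rfloor$. By the Azuma–Hoeffding inequality, $10m$ proposals contain $m$ acceptances, except with probability $e^{-c_1m}$.

The numbers of stages used by successive proposals are independent and identically distributed, because they are determined by $G$, the Poisson variable and the fair tosses. Let $\Theta$ be the geometric number of stages in one call. For $0<s<\log2$, the moment generating function of the number of stages per proposal is
$$\mathrm E\exp\big(2|G|(\mathrm Ee^{s\Theta}-1)\big)<\infty .$$
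Hence $10m$ proposals use at most $C_1m$ stages, except with probability $e^{-c_2m}$.

Apply Lemma 1 with $K=C_1m$, choosing $c_0$ so that $c_0C_1\log(4/3)\le10^{-4}$. Adding the three probabilities proves the claim. ∎

### 5.2 Proofs of Theorem 1, the Corollary and Theorem 2

**Theorem 1.** We verify (5) for $\ell(\psi)=\psi(z_*)$, where $z_*=\delta/20$ and $|z_*|\le1/20$. This functional is bounded on $H$. Recall that the inner product of $H$ is that of $L^2$ on the unit circle with normalized measure.

Write $\xi(z)=5\tanh(S_t/100-z/5)$, $b=u_t/100$ and $s=(z-z_*)/5$. Then $\xi(z)=5\tanh(\varepsilon_tb-s)$.

The inequality $|\tanh\zeta|\le1$ holds for $|\operatorname{Im}\zeta|\le\pi/4$. So $\xi$ is analytic near the closed unit disc and bounded there by $5$. Since $g(0)=0$, we get $U\in H$ and $\|U\|\le5/\|g\|\le20$.

Averaging over $\varepsilon_t$ gives
$$\mathrm E\{\xi(z)\mid\mathcal G_t\}=-\frac{5\sinh2s}{\cosh2s+\cosh2b}. \tag{7}$$
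This vanishes at $z=z_*$, which proves the second condition in (5).

For $|z|\le1$ we have $|s|\le1/4$. Consequently,
$$\Big|\frac{\sinh2s}{2s}-1\Big|\le0.043,\qquad \Big|\frac{\cosh2s-1}{1+\cosh2b}\Big|\le0.064 .$$
So (7) equals $-(z-z_*)(1+\vartheta(z))/\cosh^2b$ with $|\vartheta|\le1/8$, *uniformly in $b\in\mathbb R$*. On the unit circle, $(1-z_*/z)(1+\vartheta)=1+\vartheta_1$ with
$$|\vartheta_1|\le\tfrac18+\tfrac1{20}\cdot\tfrac98<\tfrac3{16}.$$
Using $\langle\psi,g\rangle=\|g\|^2$, $\|\psi\|<1$ and $\|g\|>1/4$, we obtain
$$\mathrm E\{\langle\psi,U\rangle\mid\mathcal G_t\}\le-\frac{\|g\|^2-\frac3{16}\|g\|}{\|g\|^2\cosh^2b}\le-\frac1{4\cosh^2b}.$$
Thus (5) holds with $c_+=1/5$ and $c_-=0$, which gives $\gamma=\kappa/5$.

By Lemma 1 the coins have mean $z_*/4=\delta/80$. By Lemma 2 each answer is conditionally $N(\delta,1)$. The uninterrupted run is therefore an exact run of the Gaussian algorithm. Call its output $\hat\theta^G$. It can differ from $\hat\theta$ only if more than $n$ iterations are needed, and Lemma 2 bounds the probability of this on $\Omega_n$. ∎

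**Corollary.** The upper bound in (4) is Theorem 1 for the pairs $(x,x_0)$.

For the lower bound, take the $v_t^\pm$ independent $N(0,s^2)$ with $s=1/(4\kappa)$. An algorithm with $n$ iterations then uses $2n$ Gaussian observations. Let $\Phi$ be the standard normal distribution function. By concavity,
$$\mathrm P(|u_t|\le1)=2\Phi(2\sqrt2\kappa)-1\ge1.5\kappa\qquad(\kappa\le1/2).$$
Chernoff's bound gives $\mathrm P(\Omega_n^c)\le e^{-\kappa n/12}$, which proves (4). Since $s\ge1/2$, an observation of level $s$ can be made by averaging four of level $1$ and adding noise. Hence $R^G_{2n}(s)\ge R^G_{8n}(1)$.

For optimality, take two points with $f(x_1)=\pm h$, $h=1/(\kappa\sqrt n)$, and let $L$ indicate a wrong choice. Here $R^G_m(s)=\Phi(-h\sqrt m/s)$. As $\kappa^2n\to\infty$, the left side of (4) stays bounded away from zero. On the other hand, $R^G_m(1)\to0$ if $m/(\kappa^2n)\to\infty$. ∎

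**Theorem 2.** Put $Q(\omega)=\mathrm E\cos\omega D$ and $\tau(\omega)=\mathrm E\sin(\omega D)/Q(\omega)$. For complex $|\omega|\le1/2$, assumption A.2 gives
$$|Q(\omega)-1|\le|\omega|^2\,\mathrm E(\cosh|D|-1)\le2|\omega|^2,$$
$$|\mathrm E\sin\omega D|\le|\omega|\,\mathrm E\sinh|D|\le\tfrac32|\omega|.$$
So $\tau$ is analytic on this disc, $|\tau(\omega)|\le3|\omega|$, and $\tau'(0)=\delta$.

Let $p$ be the Taylor polynomial of $\tau$ of degree $k$. By Cauchy's estimates, $|\tau-p|\le4^{-k}/2$ for $|\omega|\le1/8$. Riesz's formula for $T(\varphi)=p(r\sin\varphi)$ now gives, for any $0<r\le1/8$,
$$\Big|\sum_j\lambda_j\tau(\omega_j)-r\delta\Big|\le k4^{-k}/2. \tag{8}$$
Also, by (1), for real $|\omega|\le r$,
$$\mathrm E\{(\sin\omega S_t,\cos\omega S_t)\mid\mathcal G_t\}=Q(\omega)\cos(\omega u_t)\,(\tau(\omega),1). \tag{9}$$

*Part 1.* Let $\omega=\omega_j$ be the drawn frequency and put $\ell(a,g)=a+g\tau(\omega)$. Then $\|U\|\le4$, and (9) gives $\mathrm E\{\ell(U)\mid\mathcal G_t\}=0$. It also gives
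$$\mathrm E\{\langle\psi,U\rangle\mid\mathcal G_t\}=-B\cos\omega u_t,\qquad B=Q(\omega)\big(1-a\tau(\omega)/g\big).$$
Here $|B-1|\le2r^2+12r\le13r$. For $|u_t|\le1$ we have $\cos\omega u_t\ge1-r$. So (5) holds with $c_\pm=1\mp14r$, and
$$\kappa c_+-(1-\kappa)c_-=2\kappa-1-14r=\gamma .$$

By Lemma 1 the coins have mean $\mu=\sum_j\lambda_j\tau(\omega_j)/(4k)$. By (8), $|\mu-r\delta/(4k)|\le4^{-k}$. Thus each answer is conditionally within total variation distance $4^{-k}\le n^{-2}$ of $N(\delta,(4k/r)^2)$. Independent noise can be added to raise the level to $C\log n$.

Over at most $n$ requests, the uninterrupted run can be coupled with an exact Gaussian run with failure probability at most $1/n$. Lemma 2 bounds the probability of interruption on $\Omega_n$ by $Ce^{-cn}$.

*Part 2.* Use (3) with the given $k$ and with $r\le1/8$ such that $32r^\rho\le1/4$. Conditionally on everything before step 2,
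$$\mathrm E|S_t|^\rho\le2(\mathrm E|D|^\rho+1)\le8 .$$
Since $\sin^2x\le|x|^\rho$ and $(1-\cos x)^2\le4|x|^\rho$, for $|\omega|\le r$ we have, under the same conditioning,
$$\mathrm E\sin^2\omega S_t\le8|\omega|^\rho,\qquad \mathrm E(1-\cos\omega S_t)^2\le1/4 .$$

Number the iterations of this call from $1$. After each one, draw a fair $\chi_t\in\{0,1\}$, and stop at the first zero. This takes two iterations on average. Put
$$W_0=1,\qquad W_t=2\chi_t(1-\cos\omega S_t)W_{t-1},\qquad A(\omega)=\sum_{t\ge1}W_{t-1}\sin\omega S_t .$$
Then $\mathrm EW_t^2\le2^{-t}$, and Minkowski's inequality gives $\mathrm EA(\omega)^2\le100|\omega|^\rho$. By (9), the process
$$\sum_{s\le t}W_{s-1}\sin\omega S_s+\tau(\omega)W_t$$
is a martingale. It starts at $\tau(\omega)$ and converges in $L^2$ to $A(\omega)$. Hence $\mathrm EA(\omega)=\tau(\omega)$.

Let $\Gamma=\sum_j|\lambda_j||\omega_j|^{\rho/2}$. Draw $j$ with probability $p_j=|\lambda_j||\omega_j|^{\rho/2}/\Gamma$ and return $Y=\lambda_jA(\omega_j)/(rp_j)$. The bias bound follows from (8), and $\mathrm EY^2\le100\,\Gamma^2/r^2$.

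For $j\le k$ we have $|\lambda_j|\le k/(2j-1)^2$ and $|\omega_j|\le\varphi_j$. The terms with indices $j$ and $2k+1-j$ in $\Gamma$ are equal. Since $\rho<2$,
$$\Gamma\le Ck^{1-\rho/2}\sum_{j\ge1}(2j-1)^{\rho/2-2}\le Ck^{1-\rho/2}.\qquad∎$$

### 5.3 Proof of Theorem 3

Constants here may depend on $\kappa$ and $\rho$.

**The noise.** The entire function $W(y)=((y-\sin y)/y^3)^2$ is positive on the real line, where it is of order $(1+|y|)^{-4}$. In the complex plane,
$$|W(z)|\le Ce^{2|\operatorname{Im}z|}(1+|z|)^{-4}.$$
Cauchy's estimate on a circle of radius $j$ gives $|W^{(j)}(y)|\le C^jW(y)$ for real $y$ and $j\ge1$.

Rescale and normalize $W$ to a density $V_0$ which gives mass at most $(1-\kappa)/4$ to $\{|y|>1/2\}$. If $\rho>0$, also require its $\rho$-th absolute moment to be at most $1/8$. For a real $k\ge2$, chosen below, put
$$V_k(y)=V_0(y/k)/k,\qquad \alpha=(1-\kappa)k^{-\rho}/4,\qquad V=(1-\alpha)V_0+\alpha V_k .$$
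Let the $v_t^\pm$ be independent with density $V$. A union bound gives $\mathrm P(|u_t|>1)\le1-\kappa$. For $\rho>0$,
$$\mathrm E|u_t|^\rho\le4(1+\alpha k^\rho)/8\le1 .$$
With constants $b\ge1$ and $C$ independent of $k$, we also have
$$|V^{(j)}|\le b^jV,\qquad V(y-s)\le C(1+|s|)^4V(y). \tag{10}$$

**Reduction to a signed measure.** Suppose that $\nu$ is a compactly supported signed measure with total mass $0$ and first moment $1$, such that
$$p:=h\|\nu\|\le1/2,\qquad \int\frac{(\nu*V)^2}V\le Ck^{\rho-2}. \tag{11}$$
Here $\|\nu\|$ is the total variation norm. Let $I_0$ be the unit mass at zero. For $\delta\in\{0,\pm h\}$,
$$P_\delta=(1-p)I_0+h|\nu|+\delta\nu$$
is a probability law. Let $F(x_0,w)$ have law $P_0$ and $F(x_1,w)$ have law $P_\delta$. Then $f(x_1)-f(x_0)=\delta$.

Since $P_0*V\ge V/2$, the $\chi^2$ divergence of $P_{\pm h}*V$ from $P_0*V$ is at most $Ch^2k^{\rho-2}$. By the chain rule, for any algorithm, the Kullback–Leibler divergence of the whole experiment under $\delta=\pm h$ from that under $\delta=0$ is at most $2Cnh^2k^{\rho-2}$.

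This is at most $1/8$ if $n\le ch^{-2}k^{2-\rho}$. Pinsker's inequality then puts the experiments with $\delta=h$ and $\delta=-h$ within total variation distance $1/2$ of each other. So one of the two error probabilities is at least $1/4$. It remains to construct $\nu$ with $k$ of order $\Lambda$.

**Part 1.** Let $J_k$ be the uniform law on $[0,k]$, and put $\nu=(2/k)(J_k-I_0)$. This measure has mass $0$, first moment $1$ and norm $4/k$.

We claim that $J_k*V\le CV_k$. For $|y|\le2k$, the left side is at most $1/k$ and $V_k(y)\ge c/k$. For $|y|>2k$, the left side is at most $Ck^3|y|^{-4}$, which is the order of $V_k(y)$. Therefore
$$|\nu*V|\le\frac Ck(V_k+V). \tag{12}$$
Since $V\ge\alpha V_k$, the integral bound in (11) follows.

Take $k=\frac12\log(1/h)$. Then $p=4h/k$, $|D|\le k$ and $\mathrm P(D\ne0)\le4p$. For small $h$ we get $p\le1/2$ and $\mathrm Ee^{|D|}\le1+4pe^k\le e$. Thus A.2 holds.

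**Part 2.** We move $\nu$ to $[0,1]$ while preserving many of its moments. Put $N=\lceil e^2bk\rceil$. For $s\in[0,k]$, let $L_s$ be the signed measure on the nodes $i/N$, $0\le i\le N$, whose weights are the Lagrange basis polynomials evaluated at $s$. Define $\tilde\nu=\int L_s\,\nu(ds)$. Interpolation reproduces affine functions, so $\tilde\nu$ has mass $0$ and first moment $1$.

The Lagrange remainder formula and (10) give
$$|V(y-s)-(L_s*V)(y)|\le C(1+k)^4\frac{(bk)^{N+1}}{(N+1)!}V(y)\le C(1+k)^4e^{-N}V(y)\le CV(y).$$
Integrating against $|\nu|$ shows that $\tilde\nu$ also satisfies (12), and hence the integral bound in (11). Further,
$$\|L_s\|\le\sum_{i=0}^N\frac{(kN)^N}{i!\,(N-i)!}\le(2ek)^N,$$
so $\|\tilde\nu\|\le e^{Ck\log k}$.

Choose $k=c\log(1/h)/\log\log(1/h)$ with $c$ small. Then $h\|\tilde\nu\|\le1/2$ for small $h$. The resulting losses take values in $[0,1]$, so $|D|\le1$. ∎

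## 6 Conclusions

For deterministic functions of oscillation at most $\sigma$, hiding the order of two measurements reduces almost arbitrary noise to Gaussian noise. Every present or future Gaussian bound on the error of the final estimate therefore transfers, with a loss of order $\kappa^{-2}$ in the number of measurements. For random losses with exponential tails, the moment index $\rho$ of [5] governs a logarithmic price, which is sharp for comparing two points.

The results count measurements only. The numerical constants are large, and we make no claim about computation time or cumulative regret. Two cases are left open for random losses: the range $\kappa\le1/2$, and the factor $\log\log n$ in the noise level that separates Theorems 2 and 3 when the loss is bounded.

## References

[1] O.N. Granichin, A stochastic approximation algorithm with perturbations in the input for identification of static nonstationary plant, Vestnik Leningr. Univ., Math., vol. 21, 1988, pp. 92–93.

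[2] B.T. Polyak and A.B. Tsybakov, Optimal orders of accuracy for search algorithms of stochastic optimization, Problems Inform. Transmission, vol. 26, 1990, pp. 126–133.

[3] J.C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, IEEE Trans. Automat. Contr., vol. 37, 1992, pp. 332–341.

[4] O.N. Granichin and B.T. Polyak, Randomized Algorithms of Estimation and Optimization Under Almost Arbitrary Noises, Nauka, Moscow, 2003.

[5] O.N. Granichin and A.T. Vakhitov, Accuracy for the SPSA algorithm with two measurements, 2006.

[6] A. Akhavan, E. Chzhen, M. Pontil and A.B. Tsybakov, Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm, J. Mach. Learn. Res., vol. 25, 2024, no. 370.

[7] A. Krishnamurthy, Z.S. Wu and V. Syrgkanis, Semiparametric contextual bandits, arXiv:1803.04204, 2018.

[8] N. Kornilov et al., Median clipping for zeroth-order non-smooth optimization and multi-armed bandit, arXiv:2402.02461, 2024.

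[9] I. Diakonikolas, S. Karmalkar, J. Park and C. Tzamos, First order stochastic optimization with oblivious noise, arXiv:2408.02090, 2024.

[10] T. d'Orsi, G. Novikov and D. Steurer, Consistent regression when oblivious outliers overwhelm, Proc. ICML, 2021.

[11] M. Obozov, D. Dvinskikh and A. Gasnikov, Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body, arXiv:2612.49284.

[12] H. Zhang et al., Sharp minimax rates for highly smooth strongly convex zeroth-order optimization, arXiv:2610.00276, 2026.

[13] M. Lou, G. Bresler and A. Pananjady, Computationally efficient reductions between some statistical models, arXiv:2402.07717, 2024.

[14] B.T. Polyak and Ya.Z. Tsypkin, Robust pseudogradient adaptation algorithms, Automat. Remote Contr., vol. 41, no. 10, pp. 1404–1409.

[15] M.S. Keane and G.L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul., vol. 4, 1994, pp. 213–219.

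[16] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G.O. Roberts, Simulating events of unknown probabilities via reverse time martingales, arXiv:0907.4018, 2009.

[17] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, arXiv:1703.04143, 2017.

[18] C.-H. Rhee and P.W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res., vol. 63, 2015, pp. 1026–1043.

[19] J. Abernethy, E. Hazan and A. Rakhlin, Competing in the dark: an efficient algorithm for bandit linear optimization, Proc. COLT, 2008.

[20] É. Gassiat, S. Le Corff and L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist., vol. 50, 2022, pp. 303–323.

[21] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields, vol. 113, 1999, pp. 221–253.

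[22] A. Zygmund, Trigonometric Series, vol. II, Cambridge University Press, 1959.
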